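# Model Comparison over All Test Locations in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-time kernel tests compare two models at a few test locations, and their verdict depends on which locations are used. Integrating over all locations removes this dependence, but the standard statistics then take time quadratic in the sample size $n$. We show that the cost of $N$ locations need only be logarithmic in $N$. For bounded features, our test of relative fit uses $O(n\log(2+\min\{N,n\}))$ feature evaluations in expectation, where $N$ may be infinite. It has finite-sample level and detects a difference in fit of order $n^{-1/2}$, with no assumption on the distributions or the dimension. In particular, the maximum mean discrepancy of every continuous translation-invariant kernel can be estimated and compared at the parametric rate with $O(n\log n)$ expected evaluations of Fourier features. A Stein version holds under a known second-moment bound on the scores. For bounded features we also obtain simultaneously certified locations at which one model is better. The logarithm cannot be removed in general: for the Gaussian kernel of bandwidth $\sqrt d$ on $[-1,1]^d$ and fixed error probabilities, the optimal runtime of a rate-optimal test, over all algorithms, is $\Theta(n\log(2+\min\{d,n\}))$.

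## 1 Introduction

Generative models of complex data are never exactly right, so they are usually judged against one another. Given models $P,Q$ and a sample of size $n$ from a distribution $R$, one wants to know which model is closer to $R$ and where its advantage lies. The relative test of Bounliphone et al. (2016), Rel-MMD, answers the first question with the maximum mean discrepancy (MMD; Gretton et al., 2012). It takes quadratic time, as does its Stein counterpart (Lim et al., 2019). Jitkrittum et al. (2018) introduced the linear-time tests Rel-UME and Rel-FSSD, which address the second question by measuring fit at a few test locations.

As Jitkrittum et al. point out, the resulting verdict is conditional on the locations, and two sets of locations can give opposite answers. Two-sample testing does not have this problem: with an analytic kernel, almost every location separates two different distributions (Chwialkowski et al., 2015). In a comparison, local advantages have both signs and must be added up. A sum over $J$ random locations generally has Monte Carlo error of order $J^{-1/2}$. Reducing this to the sampling error takes $J\asymp n$ locations, each evaluated on $n$ points, and the cost is quadratic again.

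Existing fast kernel tests reach the optimal $n^{-1/2}$ rate (Kim and Schrab, 2023; Cribeiro-Ramallo et al., 2026) under restrictions. Random Fourier features (Rahimi and Recht, 2007) do so in subquadratic time for particular classes of distributions (Choi and Kim, 2024). Compression gives near-linear time under tail conditions, with overheads that grow with the dimension $d$ (Domingo-Enrich et al., 2023). Nyström methods rely on spectral decay (Chatalic et al., 2025; Kalinke et al., 2025), and Huggins and Mackey (2018) work with a specially designed class of Stein discrepancies. Most recently, Choi et al. (2026) removed the tail conditions for products of standard one-dimensional kernels. Their runtime carries a factor $(2\log n)^d$ and is subquadratic for $d=o(\log n/\log\log n)$. The image features used by Jitkrittum et al. have $d=2048$.

In this work we keep many locations but evaluate most of them on very few points. The resulting statistic is an unbiased estimate of the quadratic-time statistic, and its error is of the order of the worst-case sampling error (Theorem 1). It gives a near-linear-time test of the global hypothesis, for all distributions and dimensions when the features are bounded, and under a moment bound otherwise (Theorem 2). For bounded features, the same device finds locations at which the advantage of one model is certified (Theorem 3). Finally, for a Gaussian kernel on the cube, we prove a matching lower bound against all algorithms (Theorem 4).

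Several ingredients are borrowed. Spending a random, heavy-tailed effort on each item is the idea behind Levin's work investment strategy (see Goldreich, 2017) and precision sampling (Andoni et al., 2011). Reweighting to remove the resulting bias follows Rhee and Glynn (2015). Random-walk screening and lower bounds for a single bias level appear in work on populations of coins (Chandrasekaran and Karp, 2014; Jamieson et al., 2016; Lee and Valiant, 2021). Adaptive inner sample sizes are studied by Giles and Haji-Ali (2019), Wang et al. (2022) and the preprint arXiv:2612.50848. Our two main steps are an unbiased estimator of a squared mean whose variance is nearly proportional to that squared mean at logarithmic cost, and a lower bound that adds up the information needed at all bias levels.

Our power guarantees are worst-case. When the sampling variance is far below its worst-case value, as can happen in high dimension or with a small bandwidth, matching the quadratic-time test on that instance may need a larger budget. We do not treat Sobolev alternatives, for which Choi et al. (2026) also obtain optimal rates. Constants are not optimized, and we report no experiments.

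## 2 Measures of Goodness of Fit

We observe i.i.d. copies $t_1,\dots,t_n$ of a random element $t$. For models given by samples, $t=(x,y,z)$ with $x\sim P$, $y\sim Q$ and $z\sim R$. For models given by densities $p,q$, we have $t=z$. Let $\eta$ be a probability measure on a space $\mathcal V$ of locations. Let $N$ be the size of its support if that is finite, and $N=\infty$ otherwise.

Each model $M\in\{P,Q\}$ has a measurable *feature* $h_M(t,v)$ with values in a Euclidean space. We assume a known envelope: $\|h_M(t,v)\|\le b(t)$ for all $v$. The features are *bounded* if $b$ is constant. The witness function, the discrepancy and their empirical versions are

$$
w_M(v)=\mathbb E\,h_M(t,v),\quad D_M=\|w_M\|_{L^2(\eta)},\qquad
\hat w_M(v)=\frac1n\sum_{i=1}^n h_M(t_i,v),\quad \hat D_M=\|\hat w_M\|_{L^2(\eta)} .
$$

We test $H_0\colon D_P\le D_Q$ against $H_1\colon D_P>D_Q$. A *feature evaluation* returns $h_M(t_i,v)$ for one triple $(M,i,v)$. We also allow it to return a fresh unbiased estimate of this vector with norm at most $b(t_i)$. In the examples below we give $h_P$; the definition of $h_Q$ is analogous.

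**Spatial Locations.** For a kernel with $0\le k\le1$, take $h_P(t,v)=k(x,v)-k(z,v)$ and $b=1$. If $\eta$ is uniform on $N$ points, such as a held-out pool of images, then $D_P^2$ is the squared UME statistic used by Rel-UME.

**Frequencies.** Let $k$ be a continuous translation-invariant kernel on $\mathbb R^d$ with $k(x,x)=1$. By Bochner's theorem, $k(x,x')=\int e^{iv^\top(x-x')}\,d\Lambda(v)$ for a probability measure $\Lambda$. Take $\eta=\Lambda$, $h_P(t,v)=e^{iv^\top x}-e^{iv^\top z}\in\mathbb C=\mathbb R^2$ and $b=2$. Then $D_P=\mathrm{MMD}(P,R)$, so $H_0$ is exactly the hypothesis of Rel-MMD. The data may first be passed through any fixed feature extractor.

**Stein Features.** Suppose also that $0<\beta^2:=\int\|v\|^2d\Lambda<\infty$. Put $\omega(v)=(1+\|v\|^2/\beta^2)/2$, $d\eta=\omega\,d\Lambda$ and

$$
h_P(z,v)=\frac{(\nabla\log p(z)+iv)\,e^{iv^\top z}}{\sqrt{\omega(v)}},\qquad
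b(z)^2=2\max\{\|\nabla\log p(z)\|^2,\|\nabla\log q(z)\|^2,\beta^2\}.
$$

Expanding the square shows that $D_P$ is the kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016). The discrepancy of Rel-FSSD is obtained with $\eta$ uniform on a finite set and $h_P(z,v)=d^{-1/2}\big(k(z,v)\nabla\log p(z)+\nabla_zk(z,v)\big)$.

**Coordinates.** Let $k(x,x')=\exp(-\|x-x'\|^2/(2d))$ on $[-1,1]^d$. Here we combine the monomial features of Kar and Karnick (2012) with a Poisson estimator (Beskos et al., 2006). A location is a list $v=(v_1,\dots,v_r)$ of $r\sim\mathrm{Poisson}(1)$ independent uniform elements of $\{1,\dots,d\}$. Put

$$
\phi(x,v)=e^{1/2}\,e^{-\|x\|^2/(2d)}\prod_{j\le r}x_{v_j},\qquad h_P(t,v)=\phi(x,v)-\phi(z,v),\qquad b=2e^{1/2}. \tag{1}
$$

Since $\mathbb E_v\prod_jx_{v_j}x'_{v_j}=\exp(x^\top x'/d-1)$, we have $\mathbb E_v\,\phi(x,v)\phi(x',v)=k(x,x')$. Thus $D_P=\mathrm{MMD}(P,R)$ again. To evaluate the feature, replace $e^{-\|x\|^2/(2d)}$ by the product of $1-x_u^2$ over $\mathrm{Poisson}(1/2)$ fresh uniform coordinates $u$. This product is unbiased and lies in $[0,1]$. An evaluation then takes expected time $O(r+1)$, whatever the dimension.

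**Computational Model.** We assume that we can sample from $\eta$ and list its atoms above a given mass, together with their masses. Runtimes assume random access to the data and unit cost for arithmetic, elementary functions and standard random variables.

## 3 Proposal: The Rel-All Test

The difficulty is to estimate a squared mean $\|\theta\|^2$ cheaply without adding much noise when $\theta$ is small. About $1/\|\theta\|^2$ draws are needed to see $\theta$ at all. We arrange to spend that many with probability about $\|\theta\|^2$, although $\theta$ is unknown.

**Finding the Scale of a Location.** Let $g$ be an unknown real number. Suppose that for each $m$ we can spend $m$ fresh draws to obtain an estimate $\tilde g_m$ with

$$
\mathbb E(\tilde g_m-g)^2\le 4/m. \tag{2}
$$

Given integers $H\ge L\ge1$, the *scale search* is defined as follows.

1. A *trial* at level $\ell$ computes $\tilde g_m$ with $m=80\cdot2^\ell$. It succeeds if $\tilde g_m>\frac32\,2^{-\ell/2}$.
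2. The *screen* at level $\ell$ starts a counter at $1$ and runs independent trials. A success adds $1$ and a failure subtracts $1$. The screen passes on reaching $H+1$ and fails on reaching $0$.
3. The *scale* $K$ is the first level in $\{0,\dots,L-1\}$ whose screen passes. If there is none, $K=L$.
4. The *allowance* $G\in\{0,\dots,L\}$ is independent of the screens, with $\mathbb P(G\ge\ell)=2^{-\ell}$ for $0\le\ell\le L$.

We draw $G$ first and execute only the screens at levels up to $\min\{G,K,L-1\}$. This reveals whether $K\le G$, and if so it reveals $K$.

Now let each draw be an independent copy of a vector $\xi$ with mean $\theta$ and $\mathbb E\|\xi-\theta\|^2\le1$. Run the search with $H=L$ and $g=\|\theta\|$, taking $\tilde g_m$ to be the norm of the sample mean. If $K>G$, set $Y=0$. Otherwise compute two fresh independent means $\bar\xi,\bar\xi'$ of $2^K$ draws each, and set

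$$
Y=2^K\langle\bar\xi,\bar\xi'\rangle .
$$

**Lemma 1** (One location). *The variable $Y$ uses at most $700L$ draws in expectation, and*

$$
\mathbb EY=\|\theta\|^2,\qquad \operatorname{Var}Y\le13\|\theta\|^2+2^{1-L}.
$$

The variance at $\theta=0$ thus decays exponentially in the expected cost. For the usual U-statistic it decays only quadratically. All proofs are in Section A (appendix).

**The Statistic.** Fix the sample and one model, and drop the subscript $M$. Let $\bar b=n^{-1}\sum_ib(t_i)$. If $\bar b=0$ we output zero. Otherwise, a *draw at $v$* picks an index $i$ with probability $b(t_i)/(n\bar b)$, evaluates the feature at $(t_i,v)$ and divides by $b(t_i)$. It has norm at most $1$ and mean $\hat w(v)/\bar b$. Picking the index takes constant time after $O(n)$ preprocessing (Vose, 1991).

Given an integer budget $J\ge1$, write $\eta_v=\eta(\{v\})$ and

$$
L(v)=1+\lfloor\log_2\min\{J,1/\eta_v\}\rfloor .
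$$

Call $v$ *heavy* if $\eta_v\ge1/J$. We build a signed measure $\tilde\mu$ on $\mathcal V$ from independent runs of Lemma 1 with $L=L(v)$.

1. For each heavy $v$, let $m_v=\lceil J\eta_v\rceil$. Compute $Y$, taking $\xi$ to be $m_v^{-1/2}$ times a sum of $m_v$ draws at $v$. Put mass $\bar b^2\eta_vY/m_v$ at $v$.
2. Sample $J$ independent locations from $\eta$. For each one that is not heavy, compute $Y$ from single draws and put mass $\bar b^2Y/J$ there.

The target of $\tilde\mu$ is $\hat\mu(A)=\int_A\|\hat w\|^2d\eta$, the empirical misfit in a region $A$. Our estimate of the discrepancy is $\tilde D=\max\{\tilde\mu(\mathcal V),0\}^{1/2}$.

**Theorem 1** (Accuracy and cost of the statistic). *For every fixed sample and every measurable $A\subseteq\mathcal V$,*

$$
\mathbb E\,\tilde\mu(A)=\hat\mu(A),\qquad
\operatorname{Var}\tilde\mu(A)\le\frac{14\,\bar b^2\hat\mu(A)}{J}+\frac{2\,\bar b^4\eta(A)}{J^2},\qquad
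\mathbb E(\tilde D-\hat D)^2\le\frac{16\,\bar b^2}{J}.
$$

*The expected number of feature evaluations at locations in $A$ is at most $1400\,J\int_AL\,d\eta$. The expected total is at most $1400\,J(1+\log_2\min\{J,N\})$.*

Theorem 1 holds for every sample, so it allows a data-dependent kernel. For example, the Gaussian-kernel MMD between any two $n$-point sets in $\mathbb R^d$, at any bandwidth, can be computed with root mean squared error $\varepsilon\le1/2$ in expected time $O(d\,\varepsilon^{-2}\log(1/\varepsilon))$.

The variance bound is additive in $A$. A single run therefore splits the misfit over any fixed partition, such as classes of images, and the summed squared error obeys the same bound as the total.

**The Test.** From now on, $\eta$ and the features are chosen independently of the sample. Fix $\delta\in(0,1/20]$ and write $a=\ln(1/\delta)$. Suppose that we know $B>0$ with $\mathbb E\,b(t)^2\le B^2$. For bounded features, take $B=b$.

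Split the sample into $\kappa=\lceil8a\rceil$ blocks of size $m=\lfloor n/\kappa\rfloor$. On each block compute $\tilde D_P-\tilde D_Q$ with budget $J=m$. The *Rel-All test* rejects $H_0$ if more than half of these values exceed $20B/\sqrt m$.

**Theorem 2** (Level and power of Rel-All). *Suppose that $\mathbb E\,b(t)^2\le B^2$.*

1. *With the whole sample and $J=n$, we have $\mathbb E(\tilde D_M-D_M)^2\le25B^2/n$.*
2. *Let $n\ge9a$. Rel-All rejects with probability at most $\delta$ whenever $D_P\le D_Q$. It rejects with probability at least $1-\delta$ whenever*
$$
D_P-D_Q\ge170\,B\sqrt{\ln(1/\delta)/n}.
$$
*It uses at most $2800\,n(1+\log_2\min\{n,N\})$ feature evaluations in expectation.*

The three distributions need not be distinct. Taking $h_Q=0$ gives two-sample and goodness-of-fit tests with the same guarantees.

**Agreement with the Quadratic-Time Statistic.** The threshold above is conservative, but the statistic can also be used with an asymptotic threshold. Let $\hat S=\hat D_P^2-\hat D_Q^2$, and let $\tilde S=\tilde\mu_P(\mathcal V)-\tilde\mu_Q(\mathcal V)$ be computed from independent runs on the whole sample. For bounded features, $\mathbb E\hat D_M^2\le D_M^2+b^2/n$. So for $J\ge n$, Theorem 1 gives

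$$
\mathbb E(\tilde S-\hat S)^2\le\frac nJ\left(\frac{14\,b^2(D_P^2+D_Q^2)}{n}+\frac{32\,b^4}{n^2}\right).
$$

Let $J/n\to\infty$, however slowly, with $b$ fixed. Then $\sqrt n(\tilde S-\hat S)\to0$ in $L^2$, uniformly over distributions and dimensions. If $D_P,D_Q=O(n^{-1/2})$, even $n(\tilde S-\hat S)\to0$ in $L^2$. Hence $\tilde S$ inherits any limit law of $\hat S$ in these two scalings. With frequency features, $\hat S$ differs from the unbiased Rel-MMD statistic by $O(1/n)$, so the normal limit of Rel-MMD carries over with the same variance.

**Where $Q$ Fits Better.** The local advantage of $Q$ is

$$
g(v)=\|w_P(v)\|-\|w_Q(v)\| .
$$

It has the sign of the population difference that Rel-UME or Rel-FSSD would test at the single location $v$. Let $\hat g$ be its empirical version.

Suppose that the features are bounded and $n\ge2048a$. Put

$$
L=\left\lfloor\log_2\frac{n}{1024a}\right\rfloor,\qquad J=\lceil2a\,2^L\rceil,\qquad H=\lceil\log_2(n/\delta)\rceil .
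$$

Sample $J$ independent locations from $\eta$, and at each run the scale search for $\hat g(v)/b$. The estimate $\tilde g_m$ is the norm of the mean of $m$ draws for $P$, minus the same quantity for $Q$. It satisfies (2) by Minkowski's inequality. If an executed screen passes, *report* $v$ with margin $\gamma=\frac b2\,2^{-K/2}$.

**Theorem 3** (Certified informative features). *For bounded features and $n\ge2048a$, this procedure uses $O(n\log(n/\delta))$ feature evaluations in expectation. Moreover:*

1. *With probability at least $1-\delta/2$, every reported pair $(v,\gamma)$ satisfies $g(v)\ge\gamma$.*
2. *Let $A$ be any fixed region with $\int_Ag_+^2\,d\eta\ge C_0b^2a/n$, where $C_0=204800$. With probability at least $1-\delta/2$, some $v\in A$ with $g(v)>0$ is reported with margin $\gamma\ge g(v)/12$.*

Since $\|w_P\|\le\|w_Q\|+g_+$ pointwise, we have $D_P-D_Q\le\|g_+\|_{L^2(\eta)}$. So a global advantage of $b\sqrt{C_0a/n}$ comes with a certified location, with probability at least $1-\delta$. The detection threshold does not grow with the number of candidate locations, and the same sample both finds and certifies them. Exchanging the models gives locations where $P$ is better.

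## 4 The Optimal Runtime

We now ask whether any test can be faster. To allow arbitrary algorithms, we count the entries read from the three $n\times d$ data arrays. An algorithm may be randomized and may choose each entry after seeing the previous ones. Call it an *$(\varepsilon,\delta)$-test* if it rejects with probability at most $\delta$ whenever $D_P\le D_Q$, and with probability at least $1-\delta$ whenever $D_P-D_Q\ge\varepsilon$.

**Theorem 4** (Optimal runtime for a Gaussian kernel). *Let $D_M=\mathrm{MMD}(M,R)$ for the kernel $\exp(-\|x-x'\|^2/(2d))$ on $[-1,1]^d$. Let $0<\varepsilon\le1/6$, $0<\delta\le1/20$ and $a=\ln(1/\delta)$. There are universal constants $c,C>0$ such that the following hold.*

1. *Every $(\varepsilon,\delta)$-test needs $n\ge a/(27\varepsilon^2)$. When $P=Q=R$ is uniform on $\{-1,1\}^d$, the expected number of entries it reads is at least*
$$
c\,\frac{a}{\varepsilon^2}\,\log\!\Big(2+\min\Big\{\frac da,\frac1{\varepsilon^2}\Big\}\Big).
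$$
2. *If $n\ge Ca/\varepsilon^2$, then Rel-All with the features (1), applied to a subsample, is an $(\varepsilon,\delta)$-test with expected runtime at most*
$$
C\,\frac{a}{\varepsilon^2}\,\log\!\Big(2+\min\Big\{d,\frac1{\varepsilon^2}\Big\}\Big).
$$

For fixed $\delta$ the bounds match for all $d$ and $\varepsilon$. The smallest detectable difference is of order $n^{-1/2}$, and detecting it takes time $\Theta(n\log(2+\min\{d,n\}))$. In high dimension this is far below the input size $nd$. In particular, the lower bound does not exclude tests that run in time $O(nd)$.

The proof of part 1 also applies to UME with the linear kernel and the $N=d$ standard basis vectors as locations. These features are bounded, so the logarithm in Theorem 2 cannot be removed in general, although it may be removable for particular features.

In this UME example, if $\varepsilon\le1/12$ and $N\ge a/\varepsilon^2$, every $(\varepsilon,\delta)$-test must visit at least $a/(576\varepsilon^2)$ locations in expectation (Remark 1). A rate-optimal test that evaluates each of its locations on the whole sample therefore costs $\Omega(n^2)$, however it selects them.

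---

# Supplementary

## A Proofs

### A.1 The Scale Search

**Lemma 2.** *Assume (2), and put $s=g_+^2$.*

1. *Every screen uses at most $2H$ trials in expectation.*
2. *If $2^\ell s\le1$, screen $\ell$ passes with probability at most $4^{-H}$ and uses at most $2$ trials in expectation.*
3. *If $2^\ell s\ge4$, screen $\ell$ fails with probability at most $1/(2^\ell s)\le1/4$.*
4. *The scale search uses at most $694H$ draws in expectation.*

*Proof.* In this proof, $p$ is the success probability of a trial, $q=1-p$, and $\varphi$ is the probability that the screen passes. The cases $p\in\{0,1\}$ of the bounds below are immediate. Otherwise, $q/p$ raised to the value of the counter is a martingale, bounded until the screen stops. Optional stopping gives $\varphi\,(q/p)^{H+1}+1-\varphi=q/p$. Hence

$$
\varphi\le(p/q)^H,\qquad 1-\varphi\le q/p. \tag{3}
$$

*Part 1.* Let $n_j$ be the expected number of visits of the counter to $j\in\{1,\dots,H\}$. Counting crossings of each edge gives

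$$
qn_1=1-\varphi,\qquad pn_j-qn_{j+1}=\varphi\quad(1\le j<H).
$$

If $p\le1/2$, then $n_1\le2$ and $n_{j+1}\le n_j$. If $p>1/2$, then $n_1\le1/p$ by (3), and $n_j\le1/p$ implies $n_{j+1}\le(1-\varphi)/q\le1/p$. In both cases every $n_j$ is at most $2$.

*Part 2.* Here $g\le2^{-\ell/2}$, so a success requires an error of at least $\frac12 2^{-\ell/2}$. By (2) and Markov's inequality, $p\le1/5$. Then (3) gives $\varphi\le4^{-H}$. The counter starts at $1$ and ends nonnegative, so Wald's identity bounds the expected number of trials by $1/(q-p)\le5/3$.

*Part 3.* Here the success threshold is at most $3g/4$, so a failed trial requires an error of at least $g/4$. Thus $q\le4/(5\cdot2^\ell s)\le1/5$, and (3) gives $1-\varphi\le1/(2^\ell s)$.

*Part 4.* Screen $\ell<L$ is executed exactly when $G\ge\ell$ and $K\ge\ell$. These events are independent of each other and of screen $\ell$. The probability $2^{-\ell}$ of the first cancels the factor $2^\ell$ in the cost of a trial. So the expected number of draws is

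$$
80\sum_{\ell<L}\mathbb P(K\ge\ell)\;\mathbb E[\text{trials in screen }\ell].
$$

Levels with $2^\ell s\le1$ contribute at most $2L$ to the sum. At most two levels have $1<2^\ell s<4$, and they contribute at most $4H$. By part 3, the successive levels with $2^\ell s\ge4$ have $\mathbb P(K\ge\ell)$ at most $1,\frac14,\frac1{16},\dots$, so they contribute at most $8H/3$. Since $L\le H$, the total is at most $80\cdot26H/3\le694H$. ∎

### A.2 Proof of Lemma 1

Put $s=\|\theta\|^2$. Condition (2) holds because a mean of $m$ draws has mean squared error at most $1/m$.

Given $K$, the event $G\ge K$ has probability $2^{-K}$. The two final means therefore cost $2$ draws in expectation, and Lemma 2 bounds the total by $694L+2\le700L$.

Given $K$ and $G\ge K$, the inner product $\langle\bar\xi,\bar\xi'\rangle$ has mean $s$. Its second moment is at most $\mathbb E\|\bar\xi\|^2\,\mathbb E\|\bar\xi'\|^2\le(s+2^{-K})^2$. Hence $\mathbb EY=s$ and

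$$
\operatorname{Var}Y\le\mathbb E\big[2^K(s+2^{-K})^2\big]-s^2=s^2(\mathbb E2^K-1)+2s+\mathbb E2^{-K}. \tag{4}
$$

We first show that $K$ is not too large. Let $s>0$, and let $\ell_1$ be the least integer $\ell\ge0$ with $2^\ell s\ge4$. Then $\sum_{0\le\ell<\ell_1}2^\ell\le8/s$. For $\ell=\ell_1+i<L$, the event $K>\ell$ requires screens $\ell_1,\dots,\ell$ all to fail. By Lemma 2 this has probability at most $4^{-i}/(2^\ell s)$. Therefore

$$
\mathbb E2^K-1=\sum_{\ell<L}2^\ell\,\mathbb P(K>\ell)\le\frac8s+\frac4{3s}\le\frac{10}s .
$$

So the first term on the right of (4) is at most $10s$. This is also true when $s=0$.

Next we show that $K$ is not too small. Split according to whether $K=L$, or $2^Ks>1$, or neither. In the last case a screen with $2^\ell s\le1$ has passed. Since $H=L\ge1$,

$$
\mathbb E2^{-K}\le2^{-L}+s+\sum_{\ell\ge0}2^{-\ell}4^{-L}\le s+2^{1-L}.
$$

Substituting both bounds in (4) proves the lemma. ∎

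### A.3 Proof of Theorem 1

All expectations are conditional on the sample. By scaling we may assume $\bar b=1$. Put $s(v)=\|\hat w(v)\|^2\le1$.

*Heavy locations.* The vector $\xi$ used at $v$ has mean $\sqrt{m_v}\,\hat w(v)$ and total variance at most $1$. By Lemma 1, the mass placed at $v$ has mean $\eta_vs(v)$. Since $m_v\ge J\eta_v$ and $2^{-L(v)}\le\eta_v$, its variance is at most

$$
\frac{\eta_v^2}{m_v^2}\big(13\,m_vs(v)+2\eta_v\big)\le\eta_v\Big(\frac{13\,s(v)}J+\frac2{J^2}\Big).
$$

Since $m_v\le2J\eta_v$, its expected cost is at most $1400\,J\eta_vL(v)$.

*Sampled locations.* Let $A'$ be the set of non-heavy points of $A$. On $A'$ we have $2^{-L(v)}\le1/J$, so Lemma 1 and $s\le1$ give $\mathbb E[Y^2\mid v]\le14s(v)+2/J$. Now $\tilde\mu(A')$ is an average of $J$ independent copies of $Y\mathbf 1\{v\in A'\}$. Its mean is $\int_{A'}s\,d\eta$ and its variance is at most $\int_{A'}(14s/J+2/J^2)\,d\eta$. The expected cost at these locations is at most $700J\int_{A'}L\,d\eta$.

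The contributions are independent, and adding them gives the claims about $\tilde\mu(A)$ and the cost in $A$. We always have $L\le1+\log_2J$. If $N<\infty$, then also $\int L\,d\eta\le1+\sum_v\eta_v\log_2(1/\eta_v)\le1+\log_2N$. This bounds the total cost.

*The square root.* Put $e=\tilde\mu(\mathcal V)-\hat D^2$. Then $|\tilde D^2-\hat D^2|\le|e|$, so

$$
(\tilde D-\hat D)^2\le|e|\qquad\text{and}\qquad \hat D^2(\tilde D-\hat D)^2\le e^2 .
$$

We have shown that $\mathbb Ee^2\le14\hat D^2/J+2/J^2$. If $\hat D^2\ge1/J$, the second inequality gives $\mathbb E(\tilde D-\hat D)^2\le16/J$. Otherwise, the first gives $\mathbb E(\tilde D-\hat D)^2\le(\mathbb Ee^2)^{1/2}\le4/J$. ∎

### A.4 Proof of Theorem 2

By independence of the observations,

$$
\mathbb E(\hat D_M-D_M)^2\le\mathbb E\|\hat w_M-w_M\|_{L^2(\eta)}^2\le B^2/n .
$$

Also $\mathbb E\bar b^2\le B^2$. Theorem 1 and Minkowski's inequality bound the root mean squared error of $\tilde D_M$ by $B/\sqrt n+4B/\sqrt n$. This proves part 1.

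On each block, $\tilde D_P-\tilde D_Q$ therefore estimates $D_P-D_Q$ with root mean squared error at most $10B/\sqrt m$. Call a block *bad* if its absolute error exceeds $20B/\sqrt m$. Blocks are bad independently, each with probability at most $1/4$. By Hoeffding's inequality, at least half of them are bad with probability at most $e^{-\kappa/8}\le\delta$.

Outside this event, the test accepts if $D_P\le D_Q$ and rejects if $D_P-D_Q>40B/\sqrt m$. Since $\kappa\le9a\le n$, we have $m\ge n/(18a)$, and $40\sqrt{18}<170$. The cost bound follows from Theorem 1, applied $2\kappa$ times with $J=m$. ∎

### A.5 Proof of Theorem 3

Assume $b=1$ by scaling, so that $|g|\le1$. The parameters satisfy

$$
1\le L\le H,\qquad 1024a\le n2^{-L}<2048a,\qquad J\le3a2^L\le n .
$$

The cost bound follows from part 4 of Lemma 2, with two feature evaluations per draw.

*Concentration.* Consider the mean of $n$ i.i.d. vectors in the unit ball of a Hilbert space. Its distance to its expectation has mean at most $n^{-1/2}$, and changes by at most $2/n$ when one vector changes. By McDiarmid's inequality, this distance exceeds $n^{-1/2}+x$ with probability at most $e^{-nx^2/2}$. Apply this to both witnesses with $x=u/4$, first at a fixed $v$ and then in $L^2(\eta)$. For $u\ge4/\sqrt n$ we obtain

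$$
\mathbb P\big(|\hat g(v)-g(v)|>u\big)\le2e^{-nu^2/32},\qquad
\mathbb P\big(\|\hat g-g\|_{L^2(\eta)}>u\big)\le2e^{-nu^2/32}. \tag{5}
$$

*Part 1.* Suppose that $v$ is reported at level $\ell<L$ although $g(v)<\frac122^{-\ell/2}$. Then $G\ge\ell$, and at least one of the following holds:

- $\hat g(v)\le2^{-\ell/2}$ and screen $\ell$ passes;
- $\hat g(v)-g(v)>\frac122^{-\ell/2}$.

The allowance is independent of these two events, and $v$ is independent of the sample. By Lemma 2 and (5), the expected number of false reports is at most

$$
J\sum_{\ell<L}2^{-\ell}\Big(4^{-H}+2e^{-n2^{-\ell}/128}\Big)\le2n4^{-H}+6\sum_{i\ge1}a2^i\,e^{-8a2^i},
$$

where $i=L-\ell$. The first term is at most $2\delta^2/n$. Since $y\le e^y$ and $2^i\ge2i$, the second is at most $6\sum_{i\ge1}\delta^{14i}$. Each is at most $\delta/4$.

*Part 2.* By (5), we have $\|\hat g-g\|_{L^2(\eta)}^2\le2^{-L}$ except with probability at most $2\delta^{32}$. Condition on a sample with this property, and put

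$$
A^*=\{v\in A:\ g_+(v)^2\ge32\cdot2^{-L},\ \hat g(v)\ge g(v)/2\}.
$$

Wherever $\hat g<g/2$ we have $g_+^2\le4(\hat g-g)^2$. The hypothesis gives $\int_Ag_+^2\,d\eta\ge100\cdot2^{-L}$. Hence

$$
\int_{A^*}g^2\,d\eta\ge(100-32-4)\,2^{-L}=64\cdot2^{-L}.
$$

For $v\in A^*$, let $\ell$ be the least level with $2^\ell g(v)^2\ge16$. Then $1\le\ell\le L-1$, $2^{-\ell}>g(v)^2/32$ and $2^\ell\hat g_+(v)^2\ge4$. By Lemma 2, the probability that $G\ge\ell$ and screen $\ell$ passes is at least $\frac34\cdot g(v)^2/32$. On this event $K\le\ell\le G$, so $v$ is reported with margin at least $\frac122^{-\ell/2}\ge g(v)/12$.

Given the sample, each of the $J$ searches thus produces such a report independently, with probability at least $\frac32\,2^{-L}$. All of them fail with probability at most $e^{-3a}=\delta^3$. Finally, $\delta^3+2\delta^{32}\le\delta/2$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** Apply Theorem 2 with $B=2e^{1/2}$ to the first $n_0=\lceil170^2B^2a/\varepsilon^2\rceil$ observations. This gives an $(\varepsilon,\delta)$-test with $O(a)$ blocks and budget $J=O(\varepsilon^{-2})$.

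A location of length $r$ has $1/\eta_v=e\,r!\,d^r$, and an evaluation there takes expected time $O(r+1)$. Apply the cost bound of Theorem 1 to the locations of each length. With $r\sim\mathrm{Poisson}(1)$, the expected time per block is at most a constant times

$$
J\,\mathbb E\Big[(r+1)\big(1+\log_2\min\{J,\ e\,r!\,d^r\}\big)\Big]=O\big(J\log(2+\min\{d,J\})\big).
$$

Listing the heavy locations takes time $O\big(\sum_vJ\eta_v(r(v)+1)\big)=O(J)$, where $r(v)$ is the length of $v$. Sampling the other locations takes expected time $O(J)$. This proves part 2.

**Lower bound.** On $\{-1,1\}^d$ the kernel equals $e^{-1}\sum_{j\ge0}(x^\top x'/d)^j/j!$, and every term of this series is a positive semidefinite kernel. For distributions on $\{-1,1\}^d$, keeping the linear term gives

$$
D_P^2\ge\frac{\|\mathbb E_Px-\mathbb E_Rz\|^2}{e\,d}. \tag{6}
$$

We take $Q=R$ throughout, so that $D_Q=0$, and we take the three samples to be independent.

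We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). For probability measures $\mathbb P,\mathbb P'$ and any event $E$, it gives $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. If the two error probabilities of a test sum to at most $3\delta$, then, since $\delta\le1/20$,

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\ge\ln\frac1{6\delta}\ge\frac a3 . \tag{7}
$$

The divergence from a fair sign to a sign with mean $\theta\in[0,1/2]$ is $-\frac12\ln(1-\theta^2)\le\theta^2$.

*Step 1: sample size.* Let $R$ be the law of a fair sign times $(1,\dots,1)$. Let $P$ be either $R$ or the same law with a sign of mean $3\varepsilon$. In the second case $D_P\ge\varepsilon$ by (6). So (7) gives $9n\varepsilon^2\ge a/3$.

*Step 2: alternatives at many scales.* Now let $Q=R$ be uniform on $\{-1,1\}^d$. Put

$$
\pi_j=4^{-j},\qquad\theta_j=3\varepsilon\,2^j,\qquad
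0\le j\le j^*:=\max\Big\{0,\Big\lfloor\log_4\min\Big\{\frac d{8a},\frac1{36\varepsilon^2}\Big\}\Big\rfloor\Big\}.
$$

Then $\theta_j\le1/2$ and $\pi_j\theta_j^2=9\varepsilon^2$. Under alternative $j$, mark each coordinate independently with probability $\pi_j$. Let $P$ be the product distribution on $\{-1,1\}^d$ with mean $\theta_j$ on marked coordinates and mean $0$ on the others.

At least $d\pi_j/2$ coordinates are marked with probability at least $1-\delta$. This is certain for $j=0$, and for $j\ge1$ it follows from the Chernoff bound $e^{-d\pi_j/8}\le\delta$. On this event (6) gives $D_P^2\ge9\varepsilon^2/(2e)\ge\varepsilon^2$.

The *transcript* of the algorithm consists of its internal randomness, its queries and their answers. Let $\mathbb P$ be its law when $P=R$, and let $\mathbb E$ denote expectation in this case. Let $\mathbb P_j$ be its law under alternative $j$, averaged over the marks. The test accepts with probability at most $2\delta$ under $\mathbb P_j$. By (7),

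$$
\sum_{j=0}^{j^*}\mathrm{KL}(\mathbb P\|\mathbb P_j)\ge(j^*+1)\,\frac a3 . \tag{8}
$$

*Step 3: decomposition over columns.* We may assume that no entry is read twice. Let $\tau_i\le n$ be the number of entries read in column $i$ of the sample from $P$. Let $\xi_{i,1},\xi_{i,2},\dots$ be their values in the order read. The marks are independent, so

$$
\frac{d\mathbb P_j}{d\mathbb P}=\prod_{i=1}^d\Big(1-\pi_j+\pi_j\prod_{m\le\tau_i}(1+\theta_j\xi_{i,m})\Big).
$$

Fix a column and drop the index $i$. Its contribution to $\mathrm{KL}(\mathbb P\|\mathbb P_j)$ is

$$
I_j=-\mathbb E\ln(1-\pi_j+\pi_jW_\tau),\qquad W_m=\prod_{l\le m}(1+\theta_j\xi_l).
$$

Under $\mathbb P$ all entries are independent fair signs. We may therefore supply the answers for each column from its own i.i.d. sequence, generated in advance. Then $\tau$ is a bounded stopping time for the filtration generated by $\xi_1,\dots,\xi_m$, all other sequences and the internal randomness. Both $W_m$ and $Z_m=\xi_1+\dots+\xi_m$ are martingales in this filtration. With $Z^*=\max_{m\le\tau}|Z_m|$, Doob's inequality gives

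$$
\mathbb E(Z^*)^2\le4\,\mathbb EZ_\tau^2=4\,\mathbb E\tau. \tag{9}
$$

*Step 4: one scale.* Since $\pi_0=1$, Wald's identity gives $I_0\le9\varepsilon^2\,\mathbb E\tau$.

Let $j\ge1$, and write $\pi=\pi_j\le1/4$ and $\theta=\theta_j$. Let $\sigma$ be the first time that $Z_m\ge1/\theta$, and put $\rho=\min\{\sigma,\tau\}$. Because $W_m\le e^{\theta Z_m}$, we have $W_m\le e$ for $m<\sigma$, and $W_\sigma\le e^{3/2}$ when $\sigma$ is finite. On the event $\sigma<\tau$,

$$
\ln\frac{1-\pi+\pi W_\sigma}{1-\pi+\pi W_\tau}\le\frac{\pi W_\sigma}{1-\pi}\le6\pi .
$$

Consequently,

$$
I_j\le-\mathbb E\ln\big(1+\pi(W_\rho-1)\big)+6\pi\,\mathbb P(Z^*\ge1/\theta).
$$

We have $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. Optional stopping gives $\mathbb EW_\rho=1$ and

$$
\mathbb E(W_\rho-1)^2=\theta^2\,\mathbb E\sum_{0\le m<\rho}W_m^2\le e^2\theta^2\,\mathbb E\tau .
$$

Using $\pi_j\theta_j^2=9\varepsilon^2$, we conclude that

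$$
I_j\le9\varepsilon^2\Big(e^2\pi_j\,\mathbb E\tau+6\,\theta_j^{-2}\,\mathbb P(Z^*\ge1/\theta_j)\Big). \tag{10}
$$

*Step 5: all scales together.* Both terms of (10) can be summed over $j$ at only a constant cost. Indeed $\sum_{j\ge1}\pi_j\le1/3$. The numbers $\theta_j^{-2}$ form a geometric sequence with ratio $1/4$, so

$$
\sum_j\theta_j^{-2}\,\mathbf 1\{\theta_j^{-1}\le Z^*\}\le\tfrac43(Z^*)^2 .
$$

Together with (9), this gives

$$
\sum_{j=0}^{j^*}I_j\le9\varepsilon^2\Big(1+\frac{e^2}3+32\Big)\mathbb E\tau\le324\,\varepsilon^2\,\mathbb E\tau .
$$

Summing over the columns and comparing with (8), we obtain

$$
\mathbb E\sum_{i=1}^d\tau_i\ge\frac{(j^*+1)\,a}{972\,\varepsilon^2}.
$$

Finally, $j^*+1$ is at least a universal constant times $\log(2+\min\{d/a,\varepsilon^{-2}\})$. This proves part 1. ∎

*Remark 1.* The lower bound uses only (6) and the fact that $D_M=0$ when $M=R$. Both hold for UME with the linear kernel and the standard basis as locations. In that case an evaluation of $h_P$ at location $i$ reveals at most one entry of the sample from $P$, and that entry lies in column $i$.

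If $\varepsilon\le1/12$ and $d\ge a/\varepsilon^2$, then $j^*\ge1$ and $\pi_{j^*}\le144\varepsilon^2$. Each column satisfies

$$
I_{j^*}\le-\ln(1-\pi_{j^*})\,\mathbb P(\tau\ge1)\le\tfrac43\pi_{j^*}\,\mathbb P(\tau\ge1).
$$

By (7), the expected number of locations visited under $\mathbb P$ is at least $a/(4\pi_{j^*})\ge a/(576\varepsilon^2)$.
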